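\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\opn}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uu}[1]{\mathrm{u}_\ast^{(#1)}}
\newcommand{\mb}[1]{\bar{\mu}^{(#1)}}
\newcommand{\Sc}{\mathfrak{S}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\plog}{\mathrm{polylog}(n)}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
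\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Gradient descent through a saddle]{Universality of nonconvex gradient descent through a saddle at polylogarithmic aspect ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a generalized single-index model with $m$ samples in dimension $n$, gradient descent is known to follow a Gaussian state evolution for all designs with independent sub-gaussian entries, provided that the state evolution amplifies perturbations by much less than $(n\wedge\phi)^{1/2}$, where $\phi=m/n$ (Han, 2025). Escaping a saddle from a random start amplifies them by $n^{1/2}$, which is outside this range.

We prove two theorems that go beyond this restriction. For general losses and fixed initializations, we show that when the amplification is confined to the plane of the state evolution, it multiplies an error of order $\phi^{-1}+n^{-1/2}$ rather than $\phi^{-1/2}+n^{-1/2}$. For even losses and random initializations, we show that the passage through a saddle costs a factor $\log n$ rather than $n^{1/2}$. Both theorems hold for all iterations simultaneously.

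For phase retrieval, it follows that the entire trajectory of randomly initialized gradient descent is universal as soon as $m\geq n(\log n)^2(\log\log n)^6$, with only two matching moments. The previous guarantee required $m\geq n^2\,\mathrm{polylog}(n)$ and three matching moments. This disproves Han's conjecture that the third moment is needed, and rules out the conjectured non-universality at every aspect ratio above $(\log n)^{2+o(1)}$. For Gaussian designs it improves the sample size $n\log^{13}m$ of Chen, Chi, Fan and Ma. We also show that the resulting error rate $\phi^{-1/2}\log n$ is exact up to constants.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}
Let $X\in\R^{m\times n}$ have rows $X_1,\ldots,X_m$, and let the responses follow the generalized single-index model
\begin{align}\label{def:model}
Y_i=\mathcal{F}\big(\ip{X_i}{\mu_\ast},\xi_i\big),\quad i\in[m],
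\end{align}
with an unknown signal $\mu_\ast\in\R^n$ and noise variables $\xi_i$. For a loss $\mathsf{L}:\R^2\to\R$, step sizes $\eta_t\in(0,1]$ and a starting point $\mu^{(0)}$, gradient descent on the empirical risk is the recursion
\begin{align}\label{def:gd}
\mu^{(t+1)}=\mu^{(t)}-\frac{\eta_t}{m}\sum_{i\in[m]}X_i\,\partial_1\mathsf{L}\big(\ip{X_i}{\mu^{(t)}},Y_i\big),\quad t\geq 0.
\end{align}
We are interested in nonconvex losses and in large aspect ratios $\phi\equiv m/n$.

Han \cite{Han25a} compares (\ref{def:gd}) with the \emph{state evolution} $\uu{t}$, which is gradient descent on the population risk of a Gaussian design. The state evolution stays in the plane $V\equiv\mathrm{span}(\mu^{(0)},\mu_\ast)$. For designs with independent standardized sub-gaussian entries and a convergent, delocalized state evolution, \cite[Theorem 3.1]{Han25a} gives
\begin{align}\label{eqn:han}
\nm{\mu^{(t)}-\uu{t}}\leq\plog\cdot\mathcal{B}\cdot\big(\phi^{-1/2}+n^{-1/2}\big),\quad t\leq m^{100},
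\end{align}
with high probability, whenever the right side is small. The factor $\mathcal{B}$ measures how much the linearized state evolution amplifies a perturbation.

The bound (\ref{eqn:han}) is weakest when the trajectory has to leave a saddle. In phase retrieval, for example, a random start has overlap about $n^{-1/2}$ with the signal. The overlap must grow to order one, so $\mathcal{B}\gtrsim n^{1/2}$ and (\ref{eqn:han}) gives no information. By a refinement of the argument, \cite[Theorem 4.3]{Han25a} obtains universality in this example under two further conditions:
\begin{align*}
\phi\geq n\cdot\plog\quad\hbox{and}\quad\E X_{ij}^3=0.
\end{align*}
For Gaussian designs, in contrast, Chen, Chi, Fan and Ma \cite{CCFM19} prove convergence already for $\phi\gtrsim\log^{13}m$. On the basis of simulations, \cite[Section 4.2.2]{Han25a} conjectures that this gap is real: (i) the third moment condition is necessary for $\phi\gg n$, and (ii) universality may fail for $1\ll\phi\ll n$.

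\begin{question}\label{ques:main}
Does gradient descent still follow the state evolution when $\mathcal{B}\gg\phi^{1/2}$? In particular, is the escape from a saddle universal when the sample size is nearly linear in the dimension?
\end{question}

This paper answers Question \ref{ques:main} positively, with one theorem for general losses and a much stronger one for even losses.

\subsection{Universality beyond the amplification barrier}
Our first result, Theorem \ref{thm:general}, is set in the generality of \cite[Theorem 3.1]{Han25a} and contains it. It treats the amplification inside $V$ separately from the amplification orthogonal to $V$. If the latter is polylogarithmic and $V$ is delocalized, it gives
\begin{align}\label{eqn:intro_general}
\sup_{t\geq0}\nm{\mu^{(t)}-\uu{t}}\leq\plog\cdot\Big\{\phi^{-1/2}+\mathcal{B}\cdot\big(\phi^{-1}+n^{-1/2}\big)\Big\}.
\end{align}
The required aspect ratio thus drops from $\mathcal{B}^2$ to $\mathcal{B}$. The accompanying incoherence bound is $\max_i|\ip{X_i}{\mu^{(t)}}|\leq\plog$, without the factor $\mathcal{B}$ that it carries in \cite{Han25a}.

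Our main result, Theorem \ref{thm:even}, concerns losses that are even in their first argument, such as the squared loss with an even link function. Suppose that the initialization is random and that the state evolution passes by a saddle before it converges. Then for a typical initial overlap,
\begin{align}\label{eqn:intro_even}
\sup_{t\geq0}\nm{\mu^{(t)}-\uu{t}}\leq C\log n\cdot\Big(\phi^{-1/2}+\nm{\mu_\ast}_\infty+\frac{\log n}{\sqrt n}\Big).
\end{align}
The amplification $\mathcal{B}\gtrsim n^{1/2}$ has been replaced by the duration $\log n$ of the passage. Moreover, the signal only has to satisfy $\nm{\mu_\ast}_\infty\ll1/\log n$, whereas (\ref{eqn:han}) assumes $\nm{\mu_\ast}_\infty\leq n^{-1/2}\plog$.

The table lists the consequences for phase retrieval.
\begin{center}\small
\medskip
\begin{tabular}{l|l|l|l}
 & design & initialization & aspect ratio\\ \hline
\cite{CCFM19} & Gaussian & fixed or random & $\log^{13}m$\\
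\cite{Han25a} & sub-gaussian, $\E X_{ij}^3=0$ & fixed, delocalized & $n\cdot\plog$\\
Theorem \ref{thm:pr_fixed} & sub-gaussian & fixed, delocalized & $n^{1/2}\cdot\plog$\\
Theorem \ref{thm:pr} & sub-gaussian & random & $(\log n)^2(\log\log n)^6$
\end{tabular}
\medskip
\end{center}
Hence conjecture (i) is false, and the non-universality in conjecture (ii) does not occur for $\phi\geq(\log n)^2(\log\log n)^6$. We also prove a lower bound of order $\phi^{-1/2}\log n$ that matches (\ref{eqn:intro_even}). We do not settle smaller aspect ratios. Nor do we settle the range $\phi\ll n^{1/2}$ for an arbitrary fixed initialization under a non-Gaussian design.

The proofs start by writing one step of (\ref{def:gd}) as
\begin{align}\label{eqn:intro_frozen}
\mu^{(t+1)}=\bar b_t\,\mu^{(t)}+\bar\nu_t\,\mu_\ast-\eta_t\,\sR(\mu^{(t)}).
\end{align}
Here $\bar b_t,\bar\nu_t$ are scalars that depend on $\mu^{(t)}$, and the residual field $\sR$ has a small Lipschitz constant. The instability at the saddle comes entirely from the dependence of the two scalars on the iterate. We use this in two ways.
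\begin{itemize}
\item (\emph{Frozen coefficients}). When the scalars are replaced by prescribed numbers, (\ref{eqn:intro_frozen}) becomes stable, and deleting one sample has a negligible effect. Only polylogarithmically many scalars matter at any time, so we can control all their values at once. This gives incoherence.
\item (\emph{Concentration in the initialization}). For an even loss, the frozen recursion restricted to $\mu_\ast^\perp$ is an odd Lipschitz function of its starting point, for every good realization of $X$. Concentration on the sphere then shows that the residual in the signal direction is smaller than the full residual by a factor of about $n^{-1/2}$. This factor cancels $\mathcal{B}$, and the argument uses no symmetry of the design.
\end{itemize}

\subsection{Further related literature}

\subsubsection{Phase retrieval and mean-field theory}
For sub-gaussian measurements, convergence of gradient descent from a spectral initialization is proved in \cite{GLW19,PHLH24}. Two recent papers reach linear sample size from an uninformative start under Gaussian designs: \cite{KJW26} studies gradient descent with a truncated quadratic link from a small initialization, and \cite{CSX26} studies approximate message passing. They need fewer samples than we do, but for a different link or algorithm, and they do not address universality. For $\phi\asymp1$, dynamical mean-field theory describes first-order methods under general designs over bounded or slowly growing horizons \cite{CCM21,Han25b}. These horizons are too short for the escape studied here.

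\subsubsection{Related proof techniques}
The state evolution and the amplification factor $\mathcal{B}$ are taken from \cite{Han25a}. Leave-one-out proofs of incoherence for gradient descent are due to \cite{MWCC20,CCFM19}. Tracking the overlap up to a relative error is also an idea of \cite{CCFM19}. There it is implemented with random-sign sequences, which rely on the rotational invariance of the design; our concentration argument takes their place. Uniform bounds over data-dependent coefficients are used for approximate message passing in \cite{LW22}. Uniform concentration of empirical Hessians is a standard tool in landscape analysis \cite{MBM18}. As in \cite{Han25a}, we compare population quantities by Lindeberg's method \cite{Cha06}.

\subsection{Organization}
Section \ref{sec:main} states the two abstract theorems, and Section \ref{sec:pr} applies them to phase retrieval. Section \ref{sec:prep} contains the estimates for the residual field and the incoherence argument. The theorems are proved in Sections \ref{sec:proof_main} and \ref{sec:proof_pr}. Appendix \ref{sec:tools} lists the standard inequalities (T1)--(T5) that we use.

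\subsection{Notation}
We write $[s:t]$ and $[s:t)$ for integer intervals, and $[n]\equiv[1:n]$. Empty products equal one. The Euclidean norm is $\nm{\cdot}$, the $\ell_p$ norm is $\nm{\cdot}_p$, and $B(D)\equiv\{u\in\R^n:\nm{u}\leq D\}$. The orthogonal projections onto $V$, $V^\perp$ and $\mu_\ast^\perp$ are $\sP_V$, $\sP_V^\perp$ and $\sP_\ast^\perp$. The signal $\mu_\ast\neq0$ and the noise $\xi\in\R^m$ are deterministic; independent random noise is covered by conditioning. Constants $C,c>0$ may change between occurrences, and their dependence is specified in each proof.

\section{Main abstract results}\label{sec:main}

\subsection{Definitions and assumptions}
Let $\Sc_i(x,z)\equiv\partial_1\mathsf{L}(x,\mathcal{F}(z,\xi_i))$.

\begin{assumption}\label{assump}
There are $K,\Lambda\geq2$, $p\geq1$ and $q\in[0,p]$ with the following properties.
\begin{enumerate}
\item[(A1)] The $X_{ij}$ are independent, with mean $0$, variance $1$ and $\nm{X_{ij}}_{\psi_2}\leq K$.
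\item[(A2)] Each $\Sc_i$ is $C^4$, and its partial derivatives of orders $0$ to $4$ are bounded in absolute value by $\Lambda(1+|x|+|z|)^p$. Also $|\partial_1\Sc_i(x,z)|\leq\Lambda(1+|x|+|z|)^q$.
\end{enumerate}
\end{assumption}

This is implied by \cite[Assumption 1]{Han25a}, with $q=p$. A smaller $q$ only improves a power of $\log n$ in Theorem \ref{thm:even}.

\begin{definition}
The population gradient is
\begin{align*}
\sG_X(u)\equiv\frac1m\sum_{i\in[m]}\E\,X_i\,\Sc_i\big(\ip{X_i}{u},\ip{X_i}{\mu_\ast}\big),
\end{align*}
and $\sG$ denotes the same field with each $X_i$ replaced by $\mathsf{Z}\sim\mathcal{N}(0,I_n)$. The \emph{state evolution} is given by $\uu{0}\equiv\mu^{(0)}$ and $\uu{t+1}\equiv\uu{t}-\eta_t\sG(\uu{t})$.
\end{definition}

Gaussian integration by parts gives $\sG(u)=\tau(u)u-\delta(u)\mu_\ast$, where
\begin{align*}
\big(\tau(u),-\delta(u)\big)\equiv\frac1m\sum_{i\in[m]}\E\,(\partial_1\Sc_i,\partial_2\Sc_i)\big(\ip{\mathsf{Z}}{u},\ip{\mathsf{Z}}{\mu_\ast}\big).
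\end{align*}
These two scalars depend on $u$ only through $\nm{u}$ and $\ip{u}{\mu_\ast}$. Let
\begin{align*}
J_t\equiv I_n-\eta_t\nabla\sG(\uu{t}),\qquad b_t\equiv1-\eta_t\tau(\uu{t}).
\end{align*}
On $V^\perp$ the matrix $J_t$ is multiplication by $b_t$, so $|b_t|\leq\opn{J_t}$ for $n\geq3$.

\subsection{General losses}
Given a slack $\kappa\in(0,1/2)$, we define the transversal and the full amplification factors by
\begin{align*}
\mathcal{A}_t&\equiv\max_{t'\leq t}\sum_{s\in[0:t']}\prod_{r\in[s:t')}\big(|b_r|+\kappa\big),&
\mathcal{B}_t&\equiv\max_{t'\leq t}\sum_{s\in[0:t']}\prod_{r\in[s:t')}\big(\opn{J_r}+\kappa\big).
\end{align*}
Then $1\leq\mathcal{A}_t\leq\mathcal{B}_t$. Delocalization and non-Gaussianity are measured by
\begin{gather*}
\rho_0\equiv\nm{\mu_\ast}_\infty\vee\sup_t\nm{\uu{t}}_\infty,\qquad\rho_V\equiv\max_{w\in V,\,\nm{w}=1}\nm{w}_\infty,\qquad\eps_V\equiv\phi^{-1/2}+\rho_V,\\
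\zeta_V\equiv\sup\Big\{\nm{\sG_X(w)-\sG(w)}:w\in V,\ \nm{w}\leq1+\sup_t\nm{\uu{t}}\Big\}.
\end{gather*}

\begin{theorem}\label{thm:general}
Let Assumption \ref{assump} hold and let $\mu^{(0)}$ be deterministic. Suppose that $\opn{J_t}\leq1-2\kappa$ for all $t\geq T$, and that
\begin{align*}
K\vee\Lambda\vee\log m\vee T\vee\kappa^{-1}\vee\nm{\mu_\ast}\vee\sup_t\nm{\uu{t}}\leq(\log n)^{c_0}.
\end{align*}
Let $(\mathcal{E}_t)$ be either one of the two sequences
\begin{align*}
\mathcal{E}_t^{\mathrm{I}}\equiv\mathcal{B}_t\big(\phi^{-1/2}+\rho_0\big),\qquad
\mathcal{E}_t^{\mathrm{II}}\equiv\mathcal{A}_t\eps_V+\mathcal{B}_t\big\{(\mathcal{A}_t\eps_V)^2+\zeta_V\big\}.
\end{align*}
There are $c_1,n_0$ depending only on $(p,c_0)$ such that if $n\geq n_0$ and $\sup_t\mathcal{E}_t\leq(\log n)^{-2c_1}$, then with probability at least $1-m^{-100}$, for all $t\geq0$,
\begin{align*}
\nm{\mu^{(t)}-\uu{t}}\leq(\log n)^{c_1}\mathcal{E}_t,\qquad\nm{X\mu^{(t)}}_\infty\leq(\log n)^{c_1}.
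\end{align*}
\end{theorem}

The proof is in Section \ref{subsec:proof_general}.

\begin{remark}
The two choices of $\mathcal{E}_t$ compare with \cite{Han25a} as follows.
\begin{enumerate}
\item Under the hypotheses of \cite[Theorem 3.1]{Han25a}, and in its notation, we may take $\kappa=(\log n)^{-100}$ and $T=t_n+O(\log\log n)$, by \cite[Lemma 7.2]{Han25a}. Then $\mathcal{B}_t\leq\plog\,(1+\mathcal{B}(t\wedge t_n))$ and $\rho_0\leq n^{-1/2}\plog$. So $\mathcal{E}^{\mathrm{I}}$ recovers that theorem, on an infinite horizon and with a better incoherence bound.
\item The gain in the rate comes from $\mathcal{E}^{\mathrm{II}}$. Lemma \ref{lem:lindeberg} gives $\zeta_V\leq\plog\,\rho_V$, so (\ref{eqn:intro_general}) follows when $\mathcal{A}_t\vee n^{1/2}\rho_V\leq\plog$. The term $\zeta_V$ can be much smaller: it is zero for Gaussian designs, and of order $\rho_V^2$ in phase retrieval.
\end{enumerate}
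\end{remark}

\subsection{Even losses and random initialization}
In this subsection $\nm{\mu_\ast}=1$, $\eta_t\equiv\eta$, and
\begin{align}\label{cond:odd}
\Sc_i(-x,z)=-\Sc_i(x,z)\quad\hbox{for all }i,x,z.
\end{align}
Condition (\ref{cond:odd}) holds for every $\mathcal{F}$ if $\mathsf{L}(-x,y)=\mathsf{L}(x,y)$. It implies $\ip{\mu_\ast}{\sG(y)}=0$ for $y\perp\mu_\ast$, because $\ip{\mathsf{Z}}{y}$ is symmetric and independent of $\ip{\mathsf{Z}}{\mu_\ast}$. Consequently, for $u=\alpha\mu_\ast+y$ with $y\perp\mu_\ast$,
\begin{align}\label{eqn:ab}
u-\eta\sG(u)=a(\alpha,\nm{y})\,\alpha\mu_\ast+b(\alpha,\nm{y})\,y,
\end{align}
where, with $g$ any unit vector orthogonal to $\mu_\ast$,
\begin{align*}
a(\alpha,\beta)&\equiv1-\eta\int_0^1\ip{\mu_\ast}{\nabla\sG(s\alpha\mu_\ast+\beta g)\mu_\ast}\,\mathrm{d}s,\\
b(\alpha,\beta)&\equiv1-\eta\tau(\alpha\mu_\ast+\beta g).
\end{align*}
Write the initialization as
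\begin{align}\label{def:init}
\mu^{(0)}=\alpha_0\mu_\ast+\beta_0g,\qquad g\perp\mu_\ast,\quad\nm{g}=1.
\end{align}
Then $\uu{t}=\alpha_t\mu_\ast+\beta_tg$, where $\alpha_{t+1}=a_t\alpha_t$ and $\beta_{t+1}=b_t\beta_t$, with $a_t\equiv a(\alpha_t,\beta_t)$ and $b_t=b(\alpha_t,\beta_t)$. None of these scalars depends on $g$. Let $\lambda_t\equiv b_t+\beta_t\,\partial_2b(\alpha_t,\beta_t)$ be the derivative of the $\beta$-update with respect to $\beta$.

\begin{definition}\label{def:passage}
Let $C_0\geq2$ and $\sigma\in(0,1)$. The state evolution makes a \emph{$(C_0,\sigma)$-saddle passage of length $T$} if $\sup_t\nm{\uu{t}}\leq C_0$ and:
\begin{enumerate}
\item[(E1)] $0<|\alpha_s|\leq C_0(1-\sigma)^{t-s}|\alpha_t|$ and $\beta_t\geq1/C_0$ for $0\leq s\leq t\leq T$;
\item[(E2)] $|\lambda_t|\leq1-\sigma$ for all but at most $C_0$ indices $t<T$;
\item[(E3)] $\opn{J_t}\leq1-\sigma$ for $t\geq T$.
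\end{enumerate}
\end{definition}

Thus up to time $T$ the overlap grows geometrically while the radial direction is stable, and after time $T$ the dynamics contract. These are conditions on the two-dimensional Gaussian recursion only.

\begin{theorem}\label{thm:even}
Let Assumption \ref{assump} and (\ref{cond:odd}) hold. In (\ref{def:init}), let $\alpha_0,\beta_0$ be deterministic, and let $g$ be uniform on the unit sphere of $\mu_\ast^\perp$ and independent of $X$. Suppose that the state evolution makes a $(C_0,\sigma)$-saddle passage of length $T$, that $\log m\leq(\log n)^{C_0}$, and that $\phi\geq(\log n)^q(\log\log n)^{q+4}$. Put
\begin{align}\label{def:Delta}
\eps\equiv\phi^{-1/2}+\nm{\mu_\ast}_\infty+\frac{\log n}{\sqrt n},\qquad
\Delta\equiv\eps\cdot\bigg(\log n+\frac{\sqrt{\log n}}{\sqrt n\,|\alpha_0|}\bigg).
\end{align}
There is $C=C(K,\Lambda,p,C_0,\sigma)$ such that if $n\geq C$ and $\Delta\leq1/C$, then with probability at least $1-n^{-100}$,
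\begin{gather}
\sup_{t\geq0}\nm{\mu^{(t)}-\uu{t}}+\max_{t\leq T}\bigg|\frac{\ip{\mu^{(t)}}{\mu_\ast}}{\alpha_t}-1\bigg|\leq C\Delta,\label{eqn:even}\\
\sup_{t\geq0}\nm{X\mu^{(t)}}_\infty\leq C\sqrt{\log m+\log n\log\log n}.\nonumber
\end{gather}
\end{theorem}

The proof is in Section \ref{subsec:proof_even}.

\begin{remark}\label{rmk:even}
We note two special cases.
\begin{enumerate}
\item If $|\alpha_0|\geq(n\log n)^{-1/2}$, as assumed in \cite{CCFM19,Han25a}, then $\Delta\leq2\eps\log n$ and we obtain (\ref{eqn:intro_even}).
\item For a Gaussian design we may rotate $\mu_\ast$ to $n^{-1/2}(1,\ldots,1)$, and the conditional probability of the conclusion given $g$ does not depend on $g$. The theorem then holds for every unit signal and every fixed $g$, with $\nm{\mu_\ast}_\infty$ deleted from $\eps$.
\end{enumerate}
\end{remark}

\section{Application to phase retrieval}\label{sec:pr}

\subsection{Data model}
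Let $Y_i=\ip{X_i}{\mu_\ast}^2+\xi_i$ with $\nm{\mu_\ast}=1$, and let $\mathsf{L}(x,y)=(x^2-y)^2/2$. Then $\Sc_i(x,z)=2x(x^2-z^2-\xi_i)$. So (\ref{cond:odd}) holds, and (A2) holds with $p=3$, $q=2$ and $\Lambda\leq C(1+\nm{\xi}_\infty)$. We use a constant step size and the initialization (\ref{def:init}). With $\bar\xi\equiv m^{-1}\sum_i\xi_i$, we assume
\begin{align}\label{cond:pr}
0<\eta\leq\tfrac1{40},\qquad|\bar\xi|\leq\tfrac12,\qquad0<|\alpha_0|\leq\beta_0,\qquad\tfrac12\leq\alpha_0^2+\beta_0^2\leq2.
\end{align}

\subsection{Random initialization}

\begin{theorem}\label{thm:pr}
Let (A1) and (\ref{cond:pr}) hold, and let $g$ and $\Delta$ be as in Theorem \ref{thm:even}. Suppose that $\nm{\xi}_\infty\leq c_0$, $\log m\leq(\log n)^{c_0}$ and
\begin{align}\label{cond:pr_phi}
\phi\geq(\log n)^2(\log\log n)^6.
\end{align}
There is $C=C(K,c_0,\eta)$ such that the following hold if $n\geq C$ and $\Delta\leq1/C$.
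\begin{enumerate}
\item The bound (\ref{eqn:even}) holds with probability at least $1-n^{-100}$, where $T\leq C\log n$ is given by Lemma \ref{lem:pr_se}.
\item If $\xi=0$, then on the same event, for all $t\geq0$,
\begin{align*}
\nm{\mu^{(t)}-\mathrm{sgn}(\alpha_0)\mu_\ast}\leq C(1-2\eta)^{(t-C\log n)_+}.
\end{align*}
\item If $(n\log n)^{-1/2}\leq|\alpha_0|\leq n^{-1/4}$ and $\nm{\mu_\ast}_\infty\vee(n^{-1/2}\log n)\leq\phi^{-1/2}$, then with probability at least $1-C/n$,
\begin{align*}
\frac{\log n}{C\sqrt\phi}\leq\sup_{t\geq0}\nm{\mu^{(t)}-\uu{t}}\leq\frac{C\log n}{\sqrt\phi}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:pr}
Fix $K$, $c_0$ and $\eta\in(0,1/40]$. Suppose that (A1) and (\ref{cond:pr_phi}) hold, that $\nm{\xi}_\infty\leq c_0$, $|\bar\xi|\leq1/2$ and $\log m\leq(\log n)^{c_0}$, and that $\nm{\mu_\ast}_\infty=o(1/\log n)$. If $\mu^{(0)}\sim\mathcal{N}(0,I_n/n)$ is independent of $X$, then $\sup_{t\geq0}\nm{\mu^{(t)}-\uu{t}}\to0$ in probability as $n\to\infty$.
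\end{corollary}

The state evolution does not depend on the law of $X$. So any two designs satisfying (A1), run from the same random start, have asymptotically the same trajectory. This includes Rademacher entries, and skewed entries such as standardized Bernoulli$(1/3)$ variables. It gives the claims about conjectures (i) and (ii) made in the introduction. The simulations in \cite{Han25a} have $n\leq150$ and $\phi\leq60$, and our asymptotic results say nothing about these sizes. Some condition on $\nm{\mu_\ast}_\infty$ is necessary, since under a Rademacher design all coordinate vectors generate the same data.

\subsection{Fixed initialization}

\begin{theorem}\label{thm:pr_fixed}
Let (A1) and (\ref{cond:pr}) hold, and let $\mu^{(0)}$ be deterministic with $|\alpha_0|\geq(n\log n)^{-1/2}$. Suppose that
\begin{align*}
K\vee\nm{\xi}_\infty\vee\log m\vee n^{1/2}\nm{\mu_\ast}_\infty\vee n^{1/2}\nm{\mu^{(0)}}_\infty\leq(\log n)^{c_0}.
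\end{align*}
There are $c_1,n_0$ depending only on $(c_0,\eta)$ such that if $n\geq n_0$ and $\phi\geq n^{1/2}(\log n)^{2c_1}$, then with probability at least $1-m^{-100}$,
\begin{align*}
\sup_{t\geq0}\nm{\mu^{(t)}-\uu{t}}\leq(\log n)^{c_1}\big(n^{1/2}\phi^{-1}+n^{-1/2}\big).
\end{align*}
\end{theorem}

The corresponding rate in \cite[Theorem 4.3]{Han25a} is $n^{1/2}\phi^{-1/2}+n^{-1/2}$, under the extra condition $\E X_{ij}^3=0$. The results of this section are proved in Section \ref{sec:proof_pr}.

\section{Preparatory estimates}\label{sec:prep}

Throughout this section Assumption \ref{assump} holds, $\mu^{(0)}$ is deterministic, $\log m\leq(\log n)^{c_0}$, and $n\geq n_0(c_0)$. Constants $C$ are universal. Fix $D\geq2\vee\nm{\mu_\ast}\vee\nm{\mu^{(0)}}$. We write $Q$ for $(K\Lambda D)^{c_p}$, where $c_p$ depends only on $p$ and may change between occurrences. Differentiating under the expectation and using H\"older's inequality shows that
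\begin{align}\label{eqn:smooth}
\tau,\ \delta,\ \sG\hbox{ and their first two derivatives have norm at most $Q$ on $B(D)$},
\end{align}
where derivatives are measured in operator norm.

\subsection{Universality of the population gradient}

\begin{lemma}\label{lem:lindeberg}
For $u\in B(D)$,
\begin{align*}
\nm{\sG_X(u)-\sG(u)}&\leq Q\big(\nm{u}_4^2+\nm{\mu_\ast}_4^2\big)\leq Q\big(\nm{u}_\infty+\nm{\mu_\ast}_\infty\big),\\
\opn{\nabla\sG_X(u)-\nabla\sG(u)}&\leq Q\big(\nm{u}_\infty+\nm{\mu_\ast}_\infty\big).
\end{align*}
\end{lemma}

\begin{proof}
Fix $i$ and a unit vector $v$. Let $f(x)\equiv\ip{x}{v}^kh(\ip{x}{u},\ip{x}{\mu_\ast})$, where $(k,h)$ is $(1,\Sc_i)$ or $(2,\partial_1\Sc_i)$. Since both Jacobians are symmetric, it suffices to bound $|\E f(X_i)-\E f(\mathsf{Z})|$. With $w_j\equiv|u_j|+|\mu_{\ast,j}|$, (A2) gives
\begin{align*}
|\partial_j^3f(x)|\leq C\Lambda\big(1+|\ip{x}{u}|+|\ip{x}{\mu_\ast}|+|\ip{x}{v}|\big)^{p+2}\sum_{l=0}^k|v_j|^lw_j^{3-l}.
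\end{align*}
Replace the coordinates of $X_i$ by those of $\mathsf{Z}$ one at a time, and expand $f$ to second order around zero in the coordinate being replaced. The first two moments agree, so only the third-order remainders survive. They are evaluated at vectors with independent centered sub-gaussian coordinates. By Cauchy--Schwarz and (T1),
\begin{align*}
|\E f(X_i)-\E f(\mathsf{Z})|\leq Q\sum_{j\in[n]}\sum_{l=0}^k|v_j|^lw_j^{3-l}.
\end{align*}
For $l=0,1,2$ the sum over $j$ is at most $\nm{w}\nm{w}_4^2$, $\nm{w}_4^2$ and $\nm{w}_\infty$, respectively. Finally, every vector $x$ satisfies $\nm{x}_4^2\leq\nm{x}\nm{x}_\infty$.
\end{proof}

\subsection{The residual field}
Let $C_1$ be a sufficiently large universal constant. Fix a truncation level $L$ such that
\begin{align}\label{cond:L}
C_1KD\sqrt{\log m}\leq L\leq\phi\wedge\sqrt n,\qquad\vartheta\equiv\frac1{\sqrt\phi}+\frac{L^q\log^2\phi}{\phi}\leq1.
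\end{align}
With $[x]_L\equiv(x\wedge L)\vee(-L)$, let
\begin{align*}
\Sc_i^L(x,z)\equiv\Sc_i(0,z)+\int_0^x\partial_1\Sc_i([s]_L,[z]_L)\,\mathrm{d}s.
\end{align*}
This function equals $\Sc_i$ on $[-L,L]^2$ and is bounded by $\Lambda(1+|x|+|z|)^{p+1}$. It is odd in $x$ under (\ref{cond:odd}). Writing $z_i\equiv\ip{X_i}{\mu_\ast}$, we define the residual field
\begin{align*}
\sR(u)\equiv\frac1m\sum_{i\in[m]}X_i\,\Sc_i^L\big(\ip{X_i}{u},z_i\big)-\sG(u).
\end{align*}
Let $\sR_{[-i]}$ be the same expression with the $i$-th summand deleted. It is independent of $X_i$.

\begin{proposition}\label{prop:field}
The following hold with probability at least $1-m^{-150}$.
\begin{enumerate}
\item $\max_i|z_i|\leq L$ and $\max_i\nm{X_i}\leq CK\sqrt n$.
\item For all $u\in B(D)$ and $i\in[m]$,
\begin{align*}
\opn{\nabla\sR(u)}\vee\opn{\nabla\sR_{[-i]}(u)}\leq Q\big(\vartheta+\nm{u}_\infty+\nm{\mu_\ast}_\infty\big).
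\end{align*}
\item For all $w\in V\cap B(D)$,
\begin{align*}
\nm{\sR(w)}&\leq\nm{\sG_X(w)-\sG(w)}+Q(\log m)^{c_p}\phi^{-1/2},\\
\nm{\sP_V\sR(w)}&\leq\nm{\sG_X(w)-\sG(w)}+Q(\log m)^{c_p}m^{-1/2}.
\end{align*}
\item Under (\ref{cond:odd}), $\sR$ is odd and $\nm{\sR(u)}\leq Q(\vartheta+\nm{u}_4^2+\nm{\mu_\ast}_4^2)$ on $B(D)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Claim (1) follows from (T1). Let $\sR^\circ\equiv\sR-\E\sR$ and $h_i(u)\equiv\partial_1\Sc_i^L(\ip{X_i}{u},z_i)$, so that
\begin{align*}
N(u)\equiv\nabla\sR^\circ(u)=\frac1m\sum_{i\in[m]}(\mathrm{id}-\E)\,h_i(u)X_iX_i^\top.
\end{align*}
In the first two steps we prove that
\begin{align}\label{eqn:N}
\sup_{u\in B(D)}\opn{N(u)}\leq Q\vartheta.
\end{align}

\noindent(\textbf{Step 1}). We first bound $N$ on a net. Let $H\equiv\Lambda(3L)^q$, so that $|h_i|\leq H$. Fix $u,u'\in B(D)$ and a unit vector $v$. The variable $h\equiv h_i(u)-h_i(u')$ satisfies $|h|\leq2H$ and $\nm{h}_{L^4}\leq Q\nm{u-u'}$. Hence for $k\geq2$,
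\begin{align*}
\E\big|h\ip{X_i}{v}^2\big|^k\leq(2H)^{k-2}\nm{h}_{L^4}^2\big(\E\ip{X_i}{v}^{4k}\big)^{1/2}\leq k!\,(CK^2)^k(2H)^{k-2}\nm{h}_{L^4}^2.
\end{align*}
Apply (T2) to each $v$ in a $1/4$-net of the sphere. With probability at least $1-2\cdot9^ne^{-x}$,
\begin{align}\label{eqn:increment}
\opn{N(u)-N(u')}\leq Q\big(\nm{u-u'}\sqrt{x/m}+L^qx/m\big).
\end{align}
The same bound holds for $\opn{N(0)}$, with $1$ in place of $\nm{u-u'}$.

Let $j_\ast\equiv\lceil(p+4)\log_2\phi\rceil$. For $j\in[0:j_\ast]$ take a $2^{-j}D$-net $\mathcal{N}_j$ of $B(D)$ with at most $(3\cdot2^j)^n$ points, where $\mathcal{N}_0=\{0\}$. Link each point of $\mathcal{N}_j$ to a nearest point of $\mathcal{N}_{j-1}$, and apply (\ref{eqn:increment}) to these links with $x=C(j+1)n$. Summing along chains shows that, with probability at least $1-e^{-n}$,
\begin{align*}
\max_{u\in\mathcal{N}_{j_\ast}}\opn{N(u)}\leq Q\sum_{j=0}^{j_\ast}\bigg(2^{-j}\sqrt{\frac{j+1}{\phi}}+\frac{L^q(j+1)}{\phi}\bigg)\leq Q\vartheta.
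\end{align*}

\noindent(\textbf{Step 2}). We now pass from the net to the ball. There are at most $(e\phi^2)^{m/\phi^2}\leq e^{Cn}$ sets $S\subset[m]$ with $|S|\leq m/\phi^2$. By (T1), with probability at least $1-e^{-n}$, all the corresponding row submatrices satisfy $\opn{X_S}\leq CK\sqrt n$, and also $\opn{X}\leq CK\sqrt m\leq\phi\sqrt m$.

Given $u\in B(D)$, choose $u'\in\mathcal{N}_{j_\ast}$ with $\nm{u-u'}\leq D\phi^{-p-4}\leq\phi^{-p-3}$. The set $S\equiv\{i:|\ip{X_i}{u-u'}|>\phi^{-p-1}\}$ has at most $m/\phi^2$ elements. For $i\notin S$ we have $|h_i(u)-h_i(u')|\leq\Lambda(3L)^p\phi^{-p-1}\leq Q/\phi$. Therefore
\begin{align*}
\opn{N(u)-N(u')}\leq\frac{Q}{\phi}\cdot\frac{\opn{X}^2}{m}+2H\frac{\opn{X_S}^2}{m}+Q\nm{u-u'}\leq\frac{QL^q}{\phi},
\end{align*}
where the third term bounds the difference of the expectations. This proves (\ref{eqn:N}).

\noindent(\textbf{Step 3}). For $u\in B(D)$, the event $|\ip{X_i}{u}|\vee|z_i|>L$ has probability at most $m^{-200}$. So by Cauchy--Schwarz, $\E\sR$ and $\sG_X-\sG$ differ by at most $Q/m$ on $B(D)$, and so do their Jacobians. Together with (\ref{eqn:N}) and Lemma \ref{lem:lindeberg}, this proves (2) for $\sR$. Deleting a summand changes the Jacobian by at most $H\nm{X_i}^2/m\leq Q\vartheta$, which gives (2) for $\sR_{[-i]}$. Under (\ref{cond:odd}) we have $\sR^\circ(0)=0$, so $\nm{\sR^\circ(u)}\leq Q\vartheta$ by (\ref{eqn:N}). Claim (4) then follows from Lemma \ref{lem:lindeberg}.

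For (3), fix $w\in B(D)$ and a unit vector $v$. By (T1) and (T3), $\nm{\ip{v}{\sR^\circ(w)}}_{L^k}\leq Qk^{(p+3)/2}m^{-1/2}$. Markov's inequality with $k=\lceil300\log m\rceil$ shows that $|\ip{v}{\sR^\circ(w)}|\leq Q(\log m)^{c_p}m^{-1/2}$ with probability at least $1-m^{-300}$. Take a union bound over $w$ in a $(D/m)$-net of $V\cap B(D)$ with at most $9m^2$ points, and over $v$ in the coordinate basis of $\R^n$ and in an orthonormal basis of $V$. The bounds extend to all $w\in V\cap B(D)$ by (\ref{eqn:N}).
\end{proof}

\subsection{Incoherence via frozen coefficients}
Fix $Q_0=(K\Lambda D)^{c_p}$ at least twice as large as every $Q$ above. For $\rho\geq\nm{\mu_\ast}_\infty$, let
\begin{align*}
\mathcal{K}\equiv\{u\in B(D):\nm{u}_\infty\leq\rho\},\qquad\omega\equiv Q_0(\vartheta+\rho).
\end{align*}
Let $\Pi$ be the Euclidean projection onto the symmetric convex set $\mathcal{K}$. It is odd and $1$-Lipschitz. Put $\sF\equiv\sR\circ\Pi$ and $\sF_{[-i]}\equiv\sR_{[-i]}\circ\Pi$. On the event of Proposition \ref{prop:field}, these maps are $\omega$-Lipschitz on all of $\R^n$. We define auxiliary iterates by $\mb{0}\equiv\mu^{(0)}$ and
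\begin{align}\label{def:aux}
\mb{t+1}\equiv\mb{t}-\eta_t\sG(\mb{t})-\eta_t\sF(\mb{t})=\bar b_t\mb{t}+\bar\nu_t\mu_\ast-\eta_t\sF(\mb{t}),
\end{align}
where $\bar b_t\equiv1-\eta_t\tau(\mb{t})$ and $\bar\nu_t\equiv\eta_t\delta(\mb{t})$. The next proposition identifies them with gradient descent. Its stability hypothesis involves only the scalars $\bar b_t$, and not the full Jacobians.

\begin{proposition}\label{prop:incoh}
Fix an integer $T\geq0$, $\kappa\in(0,1)$ and $\Gamma\geq2$. Put $W\equiv T+\lceil\kappa^{-1}\log(\Gamma n)\rceil$ and $s_L\equiv\max_i\sup_{[-L,L]^2}|\Sc_i|$. Suppose that
\begin{align}\label{cond:incoh}
\omega\leq1,\qquad L\geq C_1KD\sqrt{W\log(W\Gamma)},\qquad\phi L\geq C_1K^2W\Gamma s_L.
\end{align}
With probability at least $1-m^{-140}$, the conclusions of Proposition \ref{prop:field} hold together with the following implication. If $\nm{\sR(0)}\leq1$ and
\begin{equation}\label{cond:path}
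\begin{gathered}
\mb{t}\in\mathcal{K},\quad|\bar\nu_t|\leq\Gamma,\quad\prod_{r\in[s:t)}(|\bar b_r|+\omega)\leq\Gamma\quad\hbox{for all }0\leq s\leq t,\\
|\bar b_t|+\omega\leq1-\kappa\quad\hbox{for all }t\geq T,
\end{gathered}
\end{equation}
then $\mu^{(t)}=\mb{t}$ and $\nm{X\mu^{(t)}}_\infty\leq L$ for all $t\geq0$.
\end{proposition}

\begin{proof}
(\textbf{Step 1}). We construct a small set of vectors that is independent of $X_i$. Call $\theta=(b_s',\nu_s',\eta_s')_{s\in[0:k)}$ \emph{admissible} if $k\leq W$, $|\nu_s'|\leq\Gamma$, $\eta_s'\in[0,1]$, and every product of $|b_r'|+\omega$ over an interval is at most $\Gamma$. For such $\theta$ consider the recursion
\begin{align}\label{eqn:frozen}
v_{s+1}=b_s'v_s+\nu_s'\mu_\ast-\eta_s'\sF_{[-i]}(v_s),\qquad v_0\in\{0,\mu^{(0)}\}.
\end{align}
Let $\mathcal{V}_i$ be the set of all endpoints $v_k$ that lie in $B(2D)$; it contains $0$. Let $\Omega_i$ be the event that $\sF_{[-i]}$ is $\omega$-Lipschitz and $\nm{\sF_{[-i]}(0)}\leq2$. Both $\mathcal{V}_i$ and $\Omega_i$ are determined by the rows other than $X_i$.

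On $\Omega_i$ we have $\nm{v_{s+1}}\leq(|b_s'|+\omega)\nm{v_s}+\Gamma D+2$, and so $\nm{v_s}\leq3W\Gamma^2D$. If $\theta,\tilde\theta$ are admissible and of equal length, then their trajectories from the same starting point satisfy
\begin{align*}
\nm{v_{s+1}-\tilde v_{s+1}}\leq(|b_s'|+\omega)\nm{v_s-\tilde v_s}+CW\Gamma^2D\nm{\theta-\tilde\theta}_\infty.
\end{align*}
Hence $\nm{v_k-\tilde v_k}\leq CW^2\Gamma^3D\nm{\theta-\tilde\theta}_\infty$. Since $\theta\in[-\Gamma,\Gamma]^{3k}$, for each $x\in(0,4]$ the set $\mathcal{V}_i$ has a $Dx$-net with at most $2(W+1)(CW^2\Gamma^4/x)^{3W}$ points. We apply (T4) conditionally on the other rows. Outside an event of probability $m^{-200}$, $\Omega_i$ implies
\begin{align}\label{eqn:dudley}
\sup_{v\in\mathcal{V}_i}|\ip{X_i}{v}|\leq CKD\big(\sqrt{W\log(W\Gamma)}+\sqrt{\log m}\big)\leq L/2.
\end{align}

\noindent(\textbf{Step 2}). Discard these $m$ exceptional events and that of Proposition \ref{prop:field}, and assume the hypotheses of the implication. By (\ref{cond:L}) and (\ref{cond:incoh}),
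\begin{align}\label{eqn:one_sample}
\frac{W\Gamma s_L\nm{X_i}}{m}\leq\frac{CL}{C_1K\sqrt n}\leq1.
\end{align}
In particular $\nm{\sF_{[-i]}(0)}\leq2$, so (\ref{eqn:dudley}) holds for every $i$.

We prove $\nm{X\mb{t}}_\infty\leq L$ by induction. Suppose it holds at all times before $t$, fix $i$, and put $t_0\equiv(t-W)_+$. The sequence $(\bar b_s,\bar\nu_s,\eta_s)_{s\in[t_0:t)}$ is admissible. Run (\ref{eqn:frozen}) with this sequence, starting from $\mu^{(0)}$ if $t_0=0$ and from $0$ otherwise, and call the endpoint $v$.

Since $\mb{s}\in\mathcal{K}$, the iterates (\ref{def:aux}) obey the same recursion with the extra term $-\eta_sm^{-1}X_i\Sc_i^L(\ip{X_i}{\mb{s}},z_i)$. By the induction hypothesis, this term has norm at most $s_L\nm{X_i}/m$. If $t_0>0$, the initial discrepancy is at most $D$, and by time $t$ it has been multiplied by at most $\Gamma(1-\kappa)^{W-T}\leq1/n$. So in both cases (\ref{eqn:one_sample}) gives
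\begin{align*}
\nm{\mb{t}-v}\leq\frac Dn+\frac{CL}{C_1K\sqrt n}\leq D.
\end{align*}
Thus $v\in\mathcal{V}_i$, and
\begin{align*}
|\ip{X_i}{\mb{t}}|\leq\frac L2+\frac{CKD}{\sqrt n}+\frac{CL}{C_1}\leq L.
\end{align*}
This completes the induction. Neither the projection nor the truncation is ever active, so (\ref{def:aux}) coincides with (\ref{def:gd}).
\end{proof}

\section{Proofs for Section \ref{sec:main}}\label{sec:proof_main}

\subsection{Proof of Theorem \ref{thm:general}}\label{subsec:proof_general}
We write $\ell$ for a power of $\log n$ whose exponent depends only on $(p,c_0)$ and may change between occurrences. The constant $c_1$ is chosen last.

\noindent(\textbf{Step 1}). We fix the parameters of Section \ref{sec:prep}. Both choices satisfy $\mathcal{E}_t\geq\mathcal{A}_t\phi^{-1/2}$, so $\mathcal{A}_t\leq\sqrt\phi$ and $\phi\geq(\log n)^{4c_1}$. Take
\begin{gather*}
D\equiv2+(\log n)^{c_0},\qquad\Gamma\equiv\sqrt\phi,\qquad\rho\equiv\kappa/(4Q_0),\\
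L\equiv C_1KD\sqrt{W\log(W\Gamma)+\log m}.
\end{gather*}
Since $\log\Gamma\leq\log m$, each of $Q_0,W,L,s_L,\rho^{-1}$ is at most $\ell$, and $\vartheta\leq\ell\phi^{-1/2}$. For large $c_1$ and $n$, conditions (\ref{cond:L}) and (\ref{cond:incoh}) hold, and $\omega\leq\kappa/2$ and $Q_0\leq\Gamma$. We also have $\rho_0\leq\mathcal{E}_0^{\mathrm{I}}$ and $\rho_0\leq D\rho_V\leq D\mathcal{E}_0^{\mathrm{II}}$, so $\rho_0\leq\rho/2$ in either case. We work on the event of Proposition \ref{prop:incoh}.

\noindent(\textbf{Step 2}). Let $d_s\equiv\nm{\mb{s}-\uu{s}}$. We show that $\max_{s<t}d_s\leq\rho/2$ implies $d_t\leq\ell\mathcal{E}_t$. For $s<t$, the hypothesis and (\ref{eqn:smooth}) give
\begin{align}\label{eqn:b_close}
\mb{s}\in\mathcal{K},\qquad|\bar b_s|+\omega\leq|b_s|+\kappa.
\end{align}

Consider first $\mathcal{E}^{\mathrm{I}}$. A Taylor expansion of $\sG$ at $\uu{s}$ gives
\begin{align*}
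d_{s+1}\leq\big(\opn{J_s}+Q_0d_s+\omega\big)d_s+\nm{\sR(\uu{s})}\leq\big(\opn{J_s}+\kappa\big)d_s+\ell(\phi^{-1/2}+\rho_0),
\end{align*}
by Proposition \ref{prop:field}(3) and Lemma \ref{lem:lindeberg}. Iterating proves the claim.

Now consider $\mathcal{E}^{\mathrm{II}}$. Write $w_s\equiv\sP_V\mb{s}$ and $h_s\equiv\sP_V^\perp\mb{s}$. For $s<t$ we have $w_s\in\mathcal{K}$, because $D\rho_V\leq\rho$. Since $h_{s+1}=\bar b_sh_s-\eta_s\sP_V^\perp\sR(w_s+h_s)$,
\begin{align*}
\nm{h_{s+1}}\leq(|\bar b_s|+\omega)\nm{h_s}+\nm{\sR(w_s)}\leq(|b_s|+\kappa)\nm{h_s}+\ell\eps_V.
\end{align*}
So $\max_{s\leq t}\nm{h_s}\leq\ell\mathcal{A}_t\eps_V$.

The component $h_s$ affects the motion in $V$ only at second order. Indeed, the map $h\mapsto\sP_V\sG(w_s+h)=\tau(w_s+h)w_s-\delta(w_s+h)\mu_\ast$ is even on $V^\perp$, so
\begin{align*}
\nm{\sP_V\sG(w_s+h_s)-\sG(w_s)}\leq Q_0\nm{h_s}^2.
\end{align*}
On the segment from $w_s$ to $w_s+h_s$, Proposition \ref{prop:field}(2) gives $\opn{\nabla\sR}\leq\ell(\eps_V+\nm{h_s})$. With Proposition \ref{prop:field}(3), this yields
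\begin{align*}
\nm{\sP_V\sR(w_s+h_s)}\leq\zeta_V+\ell m^{-1/2}+\ell(\eps_V+\nm{h_s})\nm{h_s}.
\end{align*}
Since $\rho_V\geq n^{-1/2}$, we have $m^{-1/2}\leq\eps_V^2$. Projecting (\ref{def:aux}) onto $V$ therefore gives
\begin{align*}
\nm{w_{s+1}-\uu{s+1}}\leq\big(\opn{J_s}+\kappa\big)\nm{w_s-\uu{s}}+\zeta_V+\ell(\mathcal{A}_t\eps_V)^2.
\end{align*}
Iterating and adding the bound for $h_t$ proves the claim.

\noindent(\textbf{Step 3}). For large $c_1$ we have $\ell\mathcal{E}_t\leq\rho/2$. By induction, $d_t\leq\ell\mathcal{E}_t$ and (\ref{eqn:b_close}) hold at all times. The products in (\ref{cond:path}) are then at most $\mathcal{A}_t\leq\Gamma$, and $|\bar b_t|+\omega\leq\opn{J_t}+\kappa\leq1-\kappa$ for $t\geq T$. Moreover $|\bar\nu_t|\leq Q_0\leq\Gamma$ and $\nm{\sR(0)}\leq\ell(\phi^{-1/2}+\rho_0)\leq1$. Proposition \ref{prop:incoh} finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:even}}\label{subsec:proof_even}
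Here constants $C$ depend only on $(K,\Lambda,p,C_0,\sigma)$. We use one further constant $M\geq1$, which is fixed in Step 4. \emph{No constant $C$ depends on $M$.} The threshold for $\Delta$ is chosen after $M$, so we may assume that $M^2\Delta$ is as small as we wish.

\noindent(\textbf{Step 0}). We fix the parameters of Section \ref{sec:prep}. From $\Delta\leq1$ we get $|\alpha_0|\geq1/n$, so (E1) gives $T\leq C\log n$. It also gives, for $s<T$ and $t\leq T$,
\begin{align}\label{eqn:E1}
|a_s|\wedge b_s\geq C_0^{-2},\qquad\sum_{r\leq t}|\alpha_r|\leq C|\alpha_t|,\qquad\sum_{r\leq T}|\alpha_r|^{1/2}\leq C.
\end{align}
Take $\Gamma_0\equiv2C_0^2$, $D\equiv\Gamma_0C_0$, $\Gamma\equiv\Gamma_0\vee Q_0$, $\kappa\equiv\sigma/2$ and $\rho\equiv M\eps$. Then $W\leq C\log n$. Let
\begin{align*}
L\equiv C_1KD\sqrt{W\log(W\Gamma)+\log m}\leq C\sqrt{\log n\log\log n+\log\phi}.
\end{align*}
With $\phi_0\equiv(\log n)^q(\log\log n)^{q+4}\leq\phi$, we have
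\begin{align*}
(\log n\log\log n)^{q/2}\leq C\sqrt{\phi_0}/\log^2\phi_0\leq C\sqrt\phi/\log^2\phi.
\end{align*}
Hence $L^q\log^2\phi\leq C\sqrt\phi$, and so
\begin{align*}
\vartheta\leq C\phi^{-1/2},\qquad\omega\leq CM\eps,\qquad\omega(T+1)\leq CM\Delta.
\end{align*}
By (\ref{cond:odd}), $s_L\leq CL^{q+1}\leq CL\sqrt\phi$. Since $\sqrt\phi\geq\Delta^{-1}\log n$, conditions (\ref{cond:L}) and (\ref{cond:incoh}) hold. We apply Proposition \ref{prop:incoh} conditionally on $g$ and work on its event. The map $\sF$ is then odd and $\omega$-Lipschitz, and in particular $\sF(0)=0$. Note that $\sF$ does not depend on $g$.

\noindent(\textbf{Step 1}). We study the frozen recursion on $\mu_\ast^\perp$. Let $\Theta_t$ be the set of $\theta\in\R^{[0:t)}$ for which every product of $|\theta_r|+\omega$ over an interval is at most $\Gamma_0$. For $\theta\in\Theta_t$ define
\begin{align*}
y_0^\theta\equiv\beta_0g,\qquad y_{s+1}^\theta\equiv\theta_sy_s^\theta-\eta\sP_\ast^\perp\sF(y_s^\theta).
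\end{align*}
We claim that outside an event of probability $n^{-150}$, for all $t\leq T$ and $\theta\in\Theta_t$,
\begin{align}\label{eqn:equator}
\omega^{-1}|\ip{\mu_\ast}{\sF(y_t^\theta)}|\vee\nm{y_t^\theta}_\infty\leq C\sqrt{\frac{(t+1)\log n}{n}}.
\end{align}

Condition on any $X$ for which $\sF$ is $\omega$-Lipschitz. For fixed $\theta$, the map $g\mapsto y_t^\theta$ is odd and $\Gamma_0\beta_0$-Lipschitz on $\mu_\ast^\perp$. In particular $\nm{y_t^\theta}\leq D$. So $\omega^{-1}\ip{\mu_\ast}{\sF(y_t^\theta)}$ and the $n$ coordinates of $y_t^\theta$ are $D$-Lipschitz functions of $g$, and they have mean zero because they are odd. By (T5), each of them exceeds $x$ in absolute value with probability at most $2e^{-cnx^2/D^2}$.

Take a $1/n$-net of $\Theta_t$ in $\nm{\cdot}_\infty$ with at most $(Cn)^t$ points. A union bound over the net, the $n+1$ functions and $t\leq T$ proves (\ref{eqn:equator}) on the nets. For $\theta,\theta'\in\Theta_t$, the recursion gives $\nm{y_t^\theta-y_t^{\theta'}}\leq t\Gamma_0D\nm{\theta-\theta'}_\infty$. The discretization error is therefore at most $Ct/n$, and the claim follows. We assume (\ref{eqn:equator}) from now on.

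\noindent(\textbf{Step 2}). We control the two scalar coordinates up to time $T$. Write $\mb{t}=\bar\alpha_t\mu_\ast+y_t$ with $y_t\perp\mu_\ast$, and put $\bar\beta_t\equiv\nm{y_t}$ and $\bar a_t\equiv a(\bar\alpha_t,\bar\beta_t)$. We have $\bar b_t=b(\bar\alpha_t,\bar\beta_t)$, and (\ref{eqn:ab}) gives
\begin{align}\label{eqn:split}
\bar\alpha_{t+1}=\bar a_t\bar\alpha_t-\eta\ip{\mu_\ast}{\sF(\mb{t})},\qquad y_{t+1}=\bar b_ty_t-\eta\sP_\ast^\perp\sF(\mb{t}).
\end{align}
Define
\begin{align*}
x_t\equiv|\bar\alpha_t/\alpha_t-1|,\qquad d_t\equiv|\bar\beta_t-\beta_t|,\qquad S_t\equiv\sum_{s\leq t}\big(|\alpha_s|x_s+d_s\big).
\end{align*}
All three vanish at $t=0$. Let $c_\ast\in(0,1)$ be a small constant that does not depend on $M$. Fix $t<T$, and suppose that $\max_{s\leq t}x_s+S_t\leq c_\ast$. We will show that
\begin{align}\label{eqn:xS}
\max_{s\leq t+1}x_s+S_{t+1}\leq CM\Delta.
\end{align}
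Since $CM\Delta\leq c_\ast$, induction then gives (\ref{eqn:xS}), and the estimates used to prove it, for every $t<T$.

\emph{The coefficients are admissible.} For $s\leq t$ we have $\mb{s}\in B(D)$, and (\ref{eqn:smooth}) gives
\begin{align}\label{eqn:coef}
|\bar a_s-a_s|+|\bar b_s-b_s|\leq C\big(|\alpha_s|x_s+d_s\big).
\end{align}
By (\ref{eqn:E1}), $\bar b_s>0$ when $c_\ast$ is small. For $s\leq s'\leq t+1$ we have $\prod_{r\in[s:s')}b_r=\beta_{s'}/\beta_s\in[C_0^{-2},C_0^2]$. Replacing $b_r$ by $\bar b_r$ or by $\bar b_r+\omega$ changes the logarithm of this product by at most $C(S_t+\omega T)\leq\log2$. Thus
\begin{align}\label{eqn:products}
\Gamma_0^{-1}\leq\prod_{r\in[s:s')}\bar b_r\leq\prod_{r\in[s:s')}(\bar b_r+\omega)\leq\Gamma_0.
\end{align}
So the random sequence $\theta=(\bar b_0,\ldots,\bar b_t)$ lies in $\Theta_{t+1}$. We write $y_s^\circ\equiv y_s^\theta$ for this choice and put $h_s\equiv y_s-y_s^\circ$.

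\emph{The residual in the signal direction.} We have $h_0=0$ and
\begin{align}\label{eqn:h}
h_{s+1}=\bar b_sh_s-\eta\sP_\ast^\perp\big(\sF(\mb{s})-\sF(y_s^\circ)\big).
\end{align}
Since $|\bar\alpha_s|\leq2|\alpha_s|$, it follows that $\nm{h_{s+1}}\leq(\bar b_s+\omega)\nm{h_s}+2\omega|\alpha_s|$ for $s\leq t$. By (\ref{eqn:products}) and (\ref{eqn:E1}),
\begin{align}\label{eqn:h_bound}
\nm{h_s}\leq C\omega|\alpha_s|\quad(s\leq t+1),\qquad\nm{\sF(\mb{s})-\sF(y_s^\circ)}\leq C\omega|\alpha_s|\quad(s\leq t).
\end{align}
Combining this with (\ref{eqn:equator}) gives the key estimate
\begin{align}\label{eqn:key}
|\ip{\mu_\ast}{\sF(\mb{s})}|\leq C\omega\bigg(|\alpha_s|+\sqrt{\frac{(s+1)\log n}{n}}\bigg),\quad s\leq t.
\end{align}

\emph{The relative error of the overlap.} Divide the first equation of (\ref{eqn:split}) by $\alpha_{s+1}=a_s\alpha_s$. Using (\ref{eqn:E1}) and (\ref{eqn:coef}),
\begin{align*}
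x_{s+1}\leq x_s+C\big(|\alpha_s|x_s+d_s\big)+|\ip{\mu_\ast}{\sF(\mb{s})}|/|\alpha_{s+1}|.
\end{align*}
By (E1), $1/|\alpha_{s+1}|\leq C_0(1-\sigma)^{s+1}/|\alpha_0|$. So by (\ref{eqn:key}) the last terms sum to at most
\begin{align*}
C\omega\bigg(T+\frac{\sqrt{\log n}}{\sqrt n\,|\alpha_0|}\bigg)\leq CM\Delta.
\end{align*}
Therefore
\begin{align}\label{eqn:x}
x_{s+1}\leq CS_s+CM\Delta,\quad s\leq t.
\end{align}

\emph{The radial error.} The second equation of (\ref{eqn:split}) gives $|\bar\beta_{s+1}-\bar b_s\bar\beta_s|\leq\omega D$. Expanding $\beta\,b(\alpha,\beta)$ around $(\alpha_s,\beta_s)$, we get
\begin{align*}
d_{s+1}\leq(|\lambda_s|+Cc_\ast)d_s+C\big(|\alpha_s|x_s+\omega\big).
\end{align*}
Choose $c_\ast$ so that $Cc_\ast\leq\sigma/2$. By (E2) and the bound $|\lambda_s|\leq C$,
\begin{align*}
d_s\leq C\sum_{r<s}(1-\sigma/2)^{s-1-r}\big(|\alpha_r|x_r+\omega\big).
\end{align*}
Summing gives
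\begin{align}\label{eqn:S}
S_s\leq C\sum_{r\leq s}|\alpha_r|x_r+CM\Delta,\quad s\leq t+1.
\end{align}
By (\ref{eqn:x}) and (\ref{eqn:S}), $x_{s+1}\leq C\sum_{r\leq s}|\alpha_r|x_r+CM\Delta$ for $s\leq t$. Since $\sum_{r\leq T}|\alpha_r|\leq C$, the discrete Gr\"onwall inequality gives $\max_{s\leq t+1}x_s\leq CM\Delta$. Inserting this into (\ref{eqn:S}) proves (\ref{eqn:xS}).

\noindent(\textbf{Step 3}). We bound the full error at all times. By (\ref{eqn:split}),
\begin{align*}
y_{t+1}-\beta_{t+1}g=\bar b_t(y_t-\beta_tg)+(\bar b_t-b_t)\beta_tg-\eta\sP_\ast^\perp\sF(\mb{t}).
\end{align*}
So (\ref{eqn:coef}) and (\ref{eqn:products}) give $\nm{y_t-\beta_tg}\leq C(S_T+\omega T)\leq CM\Delta$ for $t\leq T$. Thus $e_t\equiv\nm{\mb{t}-\uu{t}}$ is at most $CM\Delta$ for $t\leq T$. For $t\geq T$, (E3) gives $e_{t+1}\leq(1-\sigma+Ce_t)e_t+\omega D$ as long as $e_t\leq1$. By induction,
\begin{align}\label{eqn:all_times}
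\sup_{t\geq0}e_t\leq CM\Delta,\qquad|\bar b_t|+\omega\leq\opn{J_t}+CM\Delta\leq1-\sigma/2\quad(t\geq T).
\end{align}

\noindent(\textbf{Step 4}). We choose $M$ so that $\mb{t}\in\mathcal{K}$ for all $t$. For $t\geq T$ set $y_{t+1}^\circ\equiv\bar b_ty_t^\circ$, and keep the notation $h_t\equiv y_t-y_t^\circ$. Then
\begin{align}\label{eqn:h_late}
\nm{h_{t+1}}\leq(1-\sigma/2)\nm{h_t}+\nm{\sF(\mb{t})},\quad t\geq T.
\end{align}
At every time $\mb{t}=\bar\alpha_t\mu_\ast+y_t^\circ+h_t$. The first two terms lie in $B(D)$. Their $\ell_\infty$ norms are at most $C\eps$, by the definition of $\eps$ and by (\ref{eqn:equator}). For the third term, (\ref{eqn:h_bound}), (\ref{eqn:h_late}) and $\nm{\sF(\mb{t})}\leq\omega D$ give $\nm{h_t}\leq CM\eps$. We need to improve the dependence of this bound on $M$.

Since $M^2\eps\leq1$, the bounds just obtained give
\begin{align*}
\nm{\mb{t}}_4^2\vee\nm{y_t^\circ}_4^2\leq C\eps+C(M\eps)^2\leq C\eps.
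\end{align*}
On $B(D)$ the projection $\Pi$ clips each coordinate at $\pm\rho$, so it does not increase $\nm{\cdot}_4$. Proposition \ref{prop:field}(4) therefore gives $\nm{\sF(\mb{t})}\vee\nm{\sF(y_t^\circ)}\leq C\eps$. Together with (\ref{eqn:h_bound}), for $s<T$,
\begin{align*}
\nm{\sF(\mb{s})-\sF(y_s^\circ)}\leq C\eps\min\{1,M|\alpha_s|\}\leq C\eps\sqrt{M|\alpha_s|}.
\end{align*}
Now (\ref{eqn:h}), (\ref{eqn:products}) and (\ref{eqn:E1}) give $\nm{h_t}\leq C\sqrt M\eps$ for $t\leq T$. By (\ref{eqn:h_late}), the same bound holds for all $t$. Hence $\nm{\mb{t}}_\infty\leq C\sqrt M\eps$, and this is at most $\rho=M\eps$ once $M\geq C^2$.

\noindent(\textbf{Step 5}). Conditions (\ref{cond:path}) hold by Step 4, (\ref{eqn:products}), (\ref{eqn:all_times}) and $|\bar\nu_t|\leq Q_0$. Also $\sR(0)=0$. So Proposition \ref{prop:incoh} gives $\mu^{(t)}=\mb{t}$ and $\nm{X\mu^{(t)}}_\infty\leq L$ for all $t$. The bound (\ref{eqn:even}) follows from (\ref{eqn:xS}) and (\ref{eqn:all_times}). The total failure probability is at most $m^{-140}+n^{-150}$.\qed

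\section{Proofs for Section \ref{sec:pr}}\label{sec:proof_pr}

\subsection{The population dynamics}
Put $k\equiv(1+\bar\xi)/3\in[1/6,1/2]$ and $k'\equiv k+2/3$. A direct computation gives
\begin{align*}
\sG(u)&=6(\nm{u}^2-k)u-4\ip{u}{\mu_\ast}\mu_\ast,\\
\nabla\sG(u)&=6(\nm{u}^2-k)I_n+12uu^\top-4\mu_\ast\mu_\ast^\top.
\end{align*}
A joint fourth moment of the coordinates of $X_i$ equals its Gaussian value unless all four indices coincide. So the $j$-th coordinate of $\E X_i\Sc_i(\ip{X_i}{u},z_i)$ differs from its Gaussian counterpart by
\begin{align}\label{eqn:pr_bias}
2(\E X_{ij}^4-3)(u_j^2-\mu_{\ast,j}^2)u_j.
\end{align}
Third moments do not appear. The stages of the state evolution were identified in \cite{CCFM19}. We give a short proof of the facts that we need.

\begin{lemma}\label{lem:pr_se}
Assume (\ref{cond:pr}). Let $T_1\equiv\min\{t:|\alpha_t|\geq\beta_t\}$ and $u_\infty\equiv\mathrm{sgn}(\alpha_0)\sqrt{k'}\mu_\ast$. The following hold with $C,C_0,\sigma$ depending only on $\eta$.
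\begin{enumerate}
\item $C^{-1}\log(\beta_0/|\alpha_0|)\leq T_1\leq1+C\log(\beta_0/|\alpha_0|)$.
\item $\nm{\uu{t}-\sqrt kg}\leq C(1-\eta)^{t\wedge(T_1-t)}$ for $t\leq T_1$, and $\nm{\uu{t}-u_\infty}\leq C(1-\eta)^{t-T_1}$ for $t\geq T_1$.
\item $0<b_t\leq1$ and $\opn{J_t}\leq a_t$ for all $t$.
\item The state evolution makes a $(C_0,\sigma)$-saddle passage of length $T\in[T_1,T_1+C]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_t\equiv\nm{\uu{t}}$. Then $b_t=1+6\eta(k-\gamma_t^2)$ and $a_t=b_t+4\eta$. For $j\in\{k,k'\}$, the map $f_j(x)\equiv x(1+6\eta(j-x^2))$ is increasing on $[0,\sqrt2]$. For $x\in[\sqrt k,\sqrt2]$ it satisfies
\begin{align}\label{eqn:fj}
|f_j(x)-\sqrt j|=\big|1-6\eta x(x+\sqrt j)\big|\cdot|x-\sqrt j|\leq(1-2\eta)|x-\sqrt j|.
\end{align}
If $\gamma_t\in[\sqrt k,\sqrt2]$, then $b_t\in[0.7,1]$ and $\sqrt k\leq f_k(\gamma_t)\leq\gamma_{t+1}\leq f_{k'}(\gamma_t)\leq\sqrt2$. By induction these bounds hold for all $t$. In particular $\beta_t$ is positive and nonincreasing, and $\alpha_t$ keeps its sign. The eigenvalues of $\nabla\sG(\uu{t})$ lie in $[6(\gamma_t^2-k)-4,36]$, so $0\preceq J_t\preceq a_tI_n$. This proves (3).

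The ratio $r_t\equiv|\alpha_t|/\beta_t$ satisfies $r_{t+1}/r_t=1+4\eta/b_t\in[1+4\eta,1+6\eta]$, which proves (1). It also gives $|\alpha_t|\leq C(1+4\eta)^{t-T_1}$ for $t\leq T_1$, and $\beta_t\leq C(1+4\eta)^{T_1-t}$ for $t\geq T_1$. From
\begin{align*}
\uu{t+1}=b_t\uu{t}+4\eta\alpha_t\mu_\ast=a_t\uu{t}-4\eta\beta_tg
\end{align*}
we get $|\gamma_{t+1}-f_k(\gamma_t)|\leq4\eta|\alpha_t|$ and $|\gamma_{t+1}-f_{k'}(\gamma_t)|\leq4\eta\beta_t$. Iterating (\ref{eqn:fj}), with $j=k$ before time $T_1$ and $j=k'$ after it, proves (2).

Since $\nabla\sG(u_\infty)\succeq4I_n$, (2) gives $\opn{J_t}\leq1-3\eta$ for $t\geq T\equiv T_1+\lceil C\rceil$. This is (E3). For $t\leq T$ we have $r_t\leq C$, so $\beta_t^2=\gamma_t^2/(1+r_t^2)\geq1/C$. Hence $|\alpha_s/\alpha_t|=(r_s/r_t)(\beta_s/\beta_t)\leq C(1+4\eta)^{s-t}$ for $s\leq t\leq T$, which gives (E1). Finally $\lambda_t=b_t-12\eta\beta_t^2\in[0,1-1/C]$ for $t\leq T$, which gives (E2).
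\end{proof}

\subsection{Proof of Theorem \ref{thm:pr}}
Claim (1) follows from Lemma \ref{lem:pr_se} and Theorem \ref{thm:even}. For the other claims we use the notation and the event of Section \ref{subsec:proof_even}. Constants now depend on $(K,c_0,\eta)$, and $M$ is absorbed into them.

\noindent(2). If $\xi=0$, then $u_\infty=\mathrm{sgn}(\alpha_0)\mu_\ast\in\mathcal{K}$. Since $\Sc_i(\pm z,z)=0$ and $|z_i|\leq L$, we have $\sG(u_\infty)=\sR(u_\infty)=0$. Therefore
\begin{align*}
\nm{\mu^{(t+1)}-u_\infty}\leq\big(1-4\eta+\omega+C\nm{\mu^{(t)}-u_\infty}\big)\nm{\mu^{(t)}-u_\infty}.
\end{align*}
By claim (1) and Lemma \ref{lem:pr_se}(2), when $\Delta$ is small the factor in parentheses is at most $1-2\eta$ at some time $t\leq T_1+C$. By induction it stays so afterwards.

\noindent(3). Here $\eps\leq3\phi^{-1/2}$ and $\Delta\leq6\phi^{-1/2}\log n$, which gives the upper bound. By (\ref{cond:pr_phi}), $\Delta=o(1)$ as $n\to\infty$. For the lower bound we show that the residual is nearly constant while the iterates are near the saddle $u_\circ\equiv\sqrt kg$, so that its effect accumulates.

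\noindent(\textbf{Step 1}). Let $t_1\equiv\lfloor T_1/3\rfloor$. By Lemma \ref{lem:pr_se} and claim (1), $t_1\geq c\log n$ and $\max_{t\in[t_1:2t_1]}\nm{\mu^{(t)}-u_\circ}=o(1)$. We have $\nm{\mu^{(t)}}_\infty\leq C\eps$, and $\nm{u_\circ}_\infty\leq C\eps$ by (\ref{eqn:equator}) at $t=0$. So Proposition \ref{prop:field}(2) gives
\begin{align*}
\max_{t\in[t_1:2t_1]}\nm{\sR(\mu^{(t)})-\sR(u_\circ)}=o(\phi^{-1/2}).
\end{align*}
By (\ref{eqn:products}), the weights $\pi_s\equiv\prod_{r\in[s:2t_1)}\bar b_r$ lie in $[\Gamma_0^{-1},\Gamma_0]$. Projecting (\ref{def:aux}) onto $V^\perp$ gives
\begin{align*}
\sP_V^\perp\mu^{(2t_1)}-\pi_{t_1}\sP_V^\perp\mu^{(t_1)}=-\eta\sum_{s\in[t_1:2t_1)}\pi_{s+1}\sP_V^\perp\sR(\mu^{(s)}).
\end{align*}
Since $\uu{t}\in V$, it follows that
\begin{align}\label{eqn:lower}
\sup_{t\geq0}\nm{\mu^{(t)}-\uu{t}}\geq c\log n\cdot\big(\nm{\sP_V^\perp\sR(u_\circ)}-o(\phi^{-1/2})\big).
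\end{align}

\noindent(\textbf{Step 2}). Condition on any $g$ with $\nm{g}_\infty\leq C\eps$. Let $s_i\equiv\Sc_i(\ip{X_i}{u_\circ},z_i)$ and $U_i\equiv s_i\sP_V^\perp X_i$. With probability at least $1-m^{-100}$ we have $\nm{Xu_\circ}_\infty\vee\nm{X\mu_\ast}_\infty\leq L$, and then $\sP_V^\perp\sR(u_\circ)=m^{-1}\sum_iU_i$.

The Gaussian counterpart of $\E U_i$ is zero, so (\ref{eqn:pr_bias}) gives $\nm{\E U_i}\leq C\eps^2=o(\phi^{-1/2})$. By H\"older's inequality, $\E\nm{U_i}^4\leq Cn^2$, and the covariance $\Sigma_i$ of $U_i$ satisfies $\opn{\Sigma_i}\leq C$. Since $\mathrm{Var}(\nm{X_i}^2)\leq Cn$, we also have $\E\nm{U_i}^2=n\E s_i^2+O(\sqrt n)$. The replacement argument of Lemma \ref{lem:lindeberg}, applied to the polynomial $\Sc_i^2$, shows that $\E s_i^2$ is within $C\eps$ of its Gaussian value. With independent $x\sim\mathcal{N}(0,k)$ and $z\sim\mathcal{N}(0,1)$, that value is
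\begin{align*}
4\E\,x^2(x^2-z^2-\xi_i)^2\geq4k\,\mathrm{Var}(z^2)\geq4/3.
\end{align*}
So for large $n$, the variable $\nm{\sum_i(U_i-\E U_i)}^2$ has mean at least $mn$. Its variance is at most
\begin{align*}
\sum_i\E\nm{U_i-\E U_i}^4+2\sum_{i\neq j}\mathrm{tr}(\Sigma_i\Sigma_j)\leq Cm^2n.
\end{align*}
By Chebyshev's inequality, $\nm{\sP_V^\perp\sR(u_\circ)}\geq\phi^{-1/2}/2$ with probability at least $1-C/n$. Inserting this into (\ref{eqn:lower}) finishes the proof.\qed

\subsection{Proof of Corollary \ref{cor:pr}}
For $\mu^{(0)}\sim\mathcal{N}(0,I_n/n)$, the direction $g$ is uniform and independent of $(\alpha_0,\beta_0)$. With probability $1-O((\log n)^{-1/2})$, the pair $(\alpha_0,\beta_0)$ satisfies (\ref{cond:pr}) and $|\alpha_0|\geq(n\log n)^{-1/2}$. On this event $\Delta\leq2\eps\log n\to0$. Apply Theorem \ref{thm:pr}(1) conditionally on $(\alpha_0,\beta_0)$.\qed

\subsection{Proof of Theorem \ref{thm:pr_fixed}}
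We apply Theorem \ref{thm:general} with $\kappa=1/\log n$ and with the time $T\leq C\log n$ of Lemma \ref{lem:pr_se}. For large $n$, (E3) gives $\opn{J_t}\leq1-2\kappa$ and $\opn{J_t}+\kappa\leq1-\sigma/2$ for $t\geq T$. For $s\leq t\leq T$, Lemma \ref{lem:pr_se}(3) and (E1) give
\begin{align*}
\prod_{r\in[s:t)}(|b_r|+\kappa)\leq C,\qquad\prod_{r\in[s:t)}(\opn{J_r}+\kappa)\leq C\frac{|\alpha_t|}{|\alpha_s|}\leq\frac{C}{|\alpha_0|}.
\end{align*}
Hence $\mathcal{A}_t\leq C\log n$ and $\mathcal{B}_t\leq Cn^{1/2}(\log n)^{3/2}$ for all $t$. Since $\beta_0\geq1/2$, we have $\rho_V\leq\nm{\mu_\ast}_\infty+\nm{g}_\infty\leq n^{-1/2}\plog$. By (\ref{eqn:pr_bias}), $\zeta_V\leq CK^4\rho_V^2$. Therefore
\begin{align*}
\sup_t\mathcal{E}_t^{\mathrm{II}}\leq\plog\cdot\big(\phi^{-1/2}+n^{1/2}\phi^{-1}+n^{-1/2}\big).
\end{align*}
The first term in parentheses is the geometric mean of the other two, so it can be dropped. The claim follows from Theorem \ref{thm:general}.\qed

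\appendix
\section{Technical tools}\label{sec:tools}

Below, $C,c>0$ are universal constants.

\begin{enumerate}
\item[(T1)] \cite[Propositions 2.5.2 and 2.6.1, Theorem 4.4.5]{Ver18}. If $U\in\R^n$ has independent centered coordinates with $\psi_2$ norms at most $K$, then $\nm{\ip{U}{v}}_{\psi_2}\leq CK\nm{v}$ and $\nm{\ip{U}{v}}_{L^k}\leq CK\sqrt k\nm{v}$ for $k\geq1$. A $k\times n$ matrix with such entries has operator norm at most $CK(\sqrt k+\sqrt n+x)$ with probability at least $1-2e^{-x^2}$.

\item[(T2)] (Bernstein's inequality, \cite[Theorem 2.10]{BLM13}). Let $\chi_1,\ldots,\chi_m$ be independent, with $\E|\chi_i|^k\leq k!\,v^2B^{k-2}/2$ for all integers $k\geq2$. Then $|m^{-1}\sum_i(\chi_i-\E\chi_i)|\leq v\sqrt{2x/m}+Bx/m$ with probability at least $1-2e^{-x}$.

\item[(T3)] (Marcinkiewicz--Zygmund inequality). For independent $\chi_1,\ldots,\chi_m$ and $k\geq2$, $\nm{\sum_i(\chi_i-\E\chi_i)}_{L^k}\leq C\sqrt{km}\max_i\nm{\chi_i}_{L^k}$. This follows from symmetrization and the inequalities of Khintchine and Minkowski.

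\item[(T4)] (Dudley's inequality, \cite[Theorem 8.1.6]{Ver18}). Let $U$ be as in (T1), let $0\in\mathcal{V}\subset B(r)$, and let $\mathcal{N}(\mathcal{V},s)$ be the Euclidean covering numbers of $\mathcal{V}$. With probability at least $1-2e^{-x^2}$,
\begin{align*}
\sup_{v\in\mathcal{V}}|\ip{U}{v}|\leq CK\bigg(\int_0^{2r}\sqrt{\log\mathcal{N}(\mathcal{V},s)}\,\mathrm{d}s+rx\bigg).
\end{align*}

\item[(T5)] (L\'evy's inequality, \cite[Theorem 5.1.4]{Ver18}). If $g$ is uniform on the unit sphere of $\R^d$ and $f$ is $B$-Lipschitz, then $\mathbb{P}(|f(g)-\E f(g)|>x)\leq2e^{-cdx^2/B^2}$.
\end{enumerate}

\begin{thebibliography}{MWCC20}

\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[CCFM19]{CCFM19} Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math. Program.}, 176:5--37, 2019.

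\bibitem[CCM21]{CCM21} M. Celentano, C. Cheng and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.

\bibitem[Cha06]{Cha06} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34:2061--2076, 2006.

\bibitem[CSX26]{CSX26} Y. Chen, Y. Shen and X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.

\bibitem[GLW19]{GLW19} B. Gao, H. Liu and Y. Wang. Phase retrieval for sub-Gaussian measurements. arXiv:1911.08710, 2019.

\bibitem[Han25a]{Han25a} Q. Han. Long-time dynamics and universality of nonconvex gradient descent. arXiv:2509.11426, 2025.

\bibitem[Han25b]{Han25b} Q. Han. Entrywise dynamics and universality of general first order methods. \emph{Ann. Statist.}, 2025.

\bibitem[KJW$^+$26]{KJW26} F. Kova\v{c}evi\'c, H. C. Ji, D. Wu, M. Soltanolkotabi and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431, 2026.

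\bibitem[LW22]{LW22} G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.

\bibitem[MBM18]{MBM18} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46:2747--2774, 2018.

\bibitem[MWCC20]{MWCC20} C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. \emph{Found. Comput. Math.}, 20:451--632, 2020.

\bibitem[PHLH24]{PHLH24} H. Peng, D. Han, L. Li and M. Huang. Noisy phase retrieval from subgaussian measurements. arXiv:2412.07401, 2024.

\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
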